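# The Price of Scale-Free Kelly Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

A bettor plays a known number $T$ of rounds on a real-valued coin $g_t$, whose range $|g_t|\le G_t$ is announced just before each bet. We ask how much initial money guarantees a final wealth of $\exp\big((\sum_t g_t)^2/(a\sum_t|g_t|G_t)\big)$, with no regularizer in the denominator. For every fixed $a>0$, we show that the answer is asymptotic to a positive constant times an explicit rate. The rate is $(T\sqrt{\log T})^{2/a}$ for $a>2$, and it jumps to $T^{5/4}$ at $a=2$. For $a<2$ it is $T^{(1-m^2)/a}e^{rT}$, where $m>0$ solves $m=\tanh(2m/a)$ and $r>0$ is explicit. The leading constants are given by limits that we do not evaluate in closed form. We also obtain the asymptotics of the worst-case exponential moments, second moment, and tails up to order $T^{1/4}$ of one-dimensional self-normalized dyadic martingales.

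## 1 Introduction

Orabona and Pál [2015] study betting with announced ranges and aim at a wealth of $\exp(\theta_T^2/(aS_T))$, where $\theta_T=\sum_t g_t$ and $S_T=\sum_t|g_t|G_t$. Their data dependent bounds reach $a=2$, and one of them underlies the optimizer of Orabona and Tommasi [2017]. However, each bound either adds a regularizer $\delta$ to the denominator or charges every round for the largest range. Setting $\delta=0$ can make their penalty exponential in $T$. We ask what the unregularized guarantee really costs.

For unit coins, that is $G_t=1$ and $g_t=\pm1$, the cost is $\mathbb E\exp(\theta_T^2/(aT))$ under fair tosses, by the argument of Cover [1965]. This is the Curie–Weiss partition function [Ellis and Newman, 1978]. The table compares its classical order of growth with our result.

| | Unit coins | Announced ranges |
|---|---|---|
| $a>2$ | $1$ | $(T\sqrt{\log T})^{2/a}$ |
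| $a=2$ | $T^{1/4}$ | $T^{5/4}$ |
| $a<2$ | $e^{rT}$ | $T^{(1-m^2)/a}e^{rT}$ |

The closest earlier results use the denominator $\sum_tG_t^2\ge S_T$. The potential of Kotłowski [2017] gives a cost $O(T\log T)$ for $a>9/4$, without knowing $T$. For dyadic martingales, Chen et al. [2026] bound the corresponding exponential moment by $O(T)$ for $a\ge4$, and show that the worst-case second moment is $\Theta(\log T)$. Section 5.2 gives exact asymptotics for both quantities, the first one for all $a>0$. The related range-ratio problem for nondecreasing ranges is treated by Mhammedi and Koolen [2020] and Zhang et al. [2023], who let the money at risk grow with the range.

We borrow several tools. The duality between betting and martingales is standard [Cover, 1965, Foster et al., 2018]. The piecewise convexity argument in Lemma 2 is from Orabona and Pál [2015]. Our potential is an improper version of the mixtures of Robbins and Siegmund [1970] and de la Peña et al. [2004]. The mixed change of measure in Lemma 6 is a classical device of sequential analysis [Lai and Siegmund, 1977].

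## 2 Kelly Betting with Announced Ranges

In round $t$ the adversary announces $G_t>0$, the bettor chooses $w_t\in\mathbb R$, and the adversary chooses $g_t\in[-G_t,G_t]$. Define
$$L_t=\epsilon+\sum_{i\le t}w_ig_i,\qquad \theta_t=\sum_{i\le t}g_i,\qquad S_t=\sum_{i\le t}|g_i|G_i,\qquad Z_t=\frac{|\theta_t|}{\sqrt{S_t}},$$
with $0/0=0$. By Cauchy–Schwarz, $Z_t^2\le Z_{t-1}^2+1$.

A *target* is a nondecreasing, left-continuous function $f:[0,\infty)\to[0,\infty)$. Its *price* $P_T(f)$ is the infimum of the endowments $\epsilon$ with which some strategy always achieves $L_T\ge f(Z_T)$. The adversary can stop at any time by playing zeros, so such a strategy never has negative wealth.

Define $\psi_\lambda(\theta,S)=(\cosh\lambda\theta-1)e^{-\lambda^2S/2}$ and
$$U(z)=\int_0^\infty\psi_\lambda(z,1)\frac{d\lambda}{\lambda}=\sum_{j\ge1}\frac{2^{j-1}(j-1)!}{(2j)!}z^{2j}.$$
Then $U(|\theta|/\sqrt S)=\int_0^\infty\psi_\lambda(\theta,S)\,d\lambda/\lambda$ and $U(1)<0.6$. For fixed $\rho\in(0,1)$ and $z\to\infty$, Laplace's method gives
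$$U(z)\sim\int_{(1-\rho)z}^{(1+\rho)z}e^{\lambda z-\lambda^2/2}\frac{d\lambda}{2\lambda}\sim\sqrt{\frac\pi2}\,\frac{e^{z^2/2}}{z}.\tag{1}$$

**Theorem 1.** *The limit $\kappa=\lim_T P_T(U)/T$ exists, and $0<\kappa\le U(1)$. Fix $a>0$ and let $T\to\infty$.*

*(i) If $a>2$ and $p=2/a$, then*
$$P_T(e^{z^2/a})\sim(1-p)^{1-p}\left(\frac{2\kappa}{\sqrt\pi}\,T\sqrt{\log T}\right)^{p}.$$

*(ii) If $a=2$, then*
$$P_T(e^{z^2/2})\sim\frac45\sqrt{\frac2\pi}\left(\frac3e\right)^{1/4}\kappa\,T^{5/4}.$$

*(iii) If $a<2$, let $m$ be the positive root of $m=\tanh(2m/a)$ and let $r=\log\cosh(2m/a)-m^2/a$. There is $C_a\in(0,\infty)$ such that*
$$P_T(e^{z^2/a})\sim C_a\,T^{(1-m^2)/a}e^{rT}.$$

The same $\kappa$ governs the price $Q_T(z)=P_T(\mathbf 1_{(z,\infty)})$ of having one unit of money whenever $Z_T>z$.

**Theorem 2.** *If $z=z_T\to\infty$ and $z=O(T^{1/4})$, then*
$$Q_T(z)\sim1-\exp\left(-\frac{\kappa}{U(z)}\int_0^Te^{-z^4/(12s)}\,ds\right).\tag{2}$$
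*Moreover, the quadratic target has price*
$$P_T(z^2)=2\log T+\log\log T+\log(4\kappa^2/\pi)-2+o(1).\tag{3}$$

Any target of price one satisfies $f(z)\le1/Q_T(z)$. Hence the single target $U/P_T(U)$ is asymptotically optimal at all levels $z$ with $U(z)/T\to\infty$ and $z=o(T^{1/4})$.

Both theorems are proved in Section 6, through the following reformulation. An adversary is *fair* if it chooses $G_t$ from the past and draws $g_t$ from a finitely supported law of conditional mean zero. Let $V_n^f(\theta,S)$ be the supremum of $\mathbb Ef(Z_n)$ over fair adversaries that play $n$ rounds from the state $(\theta,S)$. It is nondecreasing in $n$.

**Lemma 1.** *For every target $f$:*

*(a) $P_n(f)=V_n^f(0,0)$.*

*(b) $V_n^f(\theta,S)\ge V_n^f(0,0)$, and $V_n^f(\theta,S)$ depends only on $z=|\theta|/\sqrt S$.*

*Proof.* For bounded $\phi$ on $[-G,G]$, the quantity $\inf_w\sup_g(\phi(g)-wg)$ is the value at $0$ of the least concave majorant of $\phi$. This is the supremum of $\mathbb E\phi(g)$ over finitely supported laws of mean zero. Backward induction gives (a).

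For (b), run any fair strategy from $(\theta,S)$ with all ranges and outcomes multiplied by $c\to\infty$. Since $f$ is lower semicontinuous and $f\ge f(0)$, the inequality follows. Monotonicity of $f$ gives $V_n^f(0,S)\le V_n^f(0,0)$. Scaling and symmetry give the rest. □

We therefore write $V_n^f(z)$. By (b) and backward induction, the values do not change if the adversary may *reset* the state to $(0,0)$ between rounds.

## 3 Algorithm

### 3.1 A bound without regularizer

Given a target $f$, a state $(\theta,S)$ and a range $G$, define
$$\phi(g)=f\left(\frac{|\theta+g|}{\sqrt{S+|g|G}}\right),\qquad w=\frac{\phi(G)-\phi(-G)}{2G},\qquad D=\frac{\phi(G)+\phi(-G)}2-\phi(0).$$

**Lemma 2.** *If $f$ is a convex nondecreasing function of $z^2$, then*
$$\phi(g)\le\phi(0)+wg+D|g|/G\qquad\text{for }|g|\le G.$$
*For $f=U$ we have $D\le U(1)$. Moreover, the supremum $d(M)$ of $\max(D,0)$ over all $G$ and all states with $z\ge M$ tends to $0$ as $M\to\infty$.*

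*Proof.* The function $(\theta+g)^2/(S+|g|G)$ is convex on $[-G,0]$ and on $[0,G]$, hence so is $\phi$. The right-hand side of the inequality consists of the two chords.

Let $c(x)=e^{-x^2/2}\cosh x$, which decreases strictly from $c(0)=1$ on $[0,\infty)$. We have
$$\tfrac12\sum_\pm\psi_\lambda(\theta\pm G,S+G^2)=c(\lambda G)\,\psi_\lambda(\theta,S)+\psi_\lambda(G,S+G^2).$$
Hence, for $f=U$,
$$D=U\left(\frac G{\sqrt{S+G^2}}\right)-\int_0^\infty(1-c(\lambda G))\,\psi_\lambda(\theta,S)\frac{d\lambda}\lambda\le U(1).$$
Normalize $S=1$ and fix $G_0>0$. If $G\le G_0$, then $D\le U(G_0)$. If $G\ge G_0$, the integral is at least its value at $G_0$, which diverges as $|\theta|\to\infty$. Now let $G_0\to0$. □

The algorithm bets the amount $w$ computed from $f=U$. Summing Lemma 2 over the rounds gives
$$L_T\ge\epsilon+U(Z_T)-U(1)\sum_{t=1}^T\frac{|g_t|}{G_t}.\tag{4}$$
In particular, $b_n:=P_n(U)\le U(1)\,n$.

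### 3.2 The constant $\kappa$

For measurable $q$ with $0\le q(x)\le C(1+x)$, define the target
$$f_q(z)=\int_0^\infty\psi_\lambda(z,1)\,q(\lambda)\frac{d\lambda}\lambda .$$
Also define
$$\nu_y(d\lambda)=(e^{\lambda y}-1)e^{-\lambda^2/2}\frac{d\lambda}{2\lambda},\qquad \Delta_n(v)=\frac v2-n\log\cosh\sqrt{v/n}.$$
Since $(e^x-1)/2\le\cosh x-1+x/2$, the mass of $\nu_y$ on $(0,\infty)$ is at most $U(y)+y$. Since $\Delta_n(v)=n\Delta_1(v/n)$, there is an absolute $c>0$ such that
$$\Delta_n(v)=\frac{v^2}{12n}+O\left(\frac{v^3}{n^2}\right),\qquad\Delta_n(v)\ge c\min\left(v,\frac{v^2}n\right).\tag{5}$$

**Lemma 3.** *For $y\ge0$ and $n\ge1$,*
$$V_n^{f_q}(y)\le P_n(f_q)+\int_0^\infty\sup_{x\ge\lambda}\left\{q(x)e^{-\Delta_n(x^2-\lambda^2)}\right\}\nu_y(d\lambda).$$

*Proof.* Let a fair adversary move the state from $(y,1)$ to $(y+X,1+A)$ in $n$ rounds. From
$$\cosh\lambda(y+X)\le\cosh\lambda X+\tfrac12(e^{\lambda y}-1)e^{\lambda X}$$
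we get
$$f_q(Z_n)\le f_q\left(\frac{|X|}{\sqrt{1+A}}\right)+\int e^{\lambda X-\lambda^2A/2}\,q\big(\lambda\sqrt{1+A}\big)\,\nu_y(d\lambda).$$
The first term has expectation at most $P_n(f_q)$. For the second, Bernoulli's inequality gives
$$\exp\left(\lambda g-\frac{|g|}G\log\cosh\lambda G\right)=\big(1+\operatorname{sign}(g)\tanh\lambda G\big)^{|g|/G}\le1+\frac gG\tanh\lambda G.$$
The function $\log\cosh\sqrt v$ is concave and vanishes at $0$, so
$$\sum_t\frac{|g_t|}{G_t}\log\cosh\lambda G_t\le n\log\cosh\sqrt{\lambda^2A/n}.$$
Hence $\mathbb E\exp\big(\lambda X-\lambda^2A/2+\Delta_n(\lambda^2A)\big)\le1$. Take $x=\lambda\sqrt{1+A}$ to conclude. □

For $q=1$ the lemma gives
$$V_n^U(y)\le b_n+U(y)+y.\tag{6}$$
Since $Z_k\le\sqrt k$, it follows that $b_{k+n}\le b_k+b_n+\sqrt k$. For $k\le n$ we have $2(\sqrt k+\sqrt n-\sqrt{k+n})\ge\sqrt k$, so $b_n+2\sqrt n$ is subadditive. By Fekete's lemma, $\kappa=\lim b_n/n$ exists.

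### 3.3 Bound for slowly growing targets

Define $M_n=\sqrt{\log(n+1)}$ and $\bar P_n(f)=\sup_{z\le M_n}V_n^f(z)\ge P_n(f)$.

**Lemma 4.** *Let $n,k\ge0$, $v\ge\bar P_n(f)$ and $s\ge0$. If $f\le v+sU$, then*
$$\bar P_{n+k}(f)\le v+s\,\big(\kappa k+o(n+k)\big),$$
*where the error term does not depend on $f$, $v$ or $s$.*

*Proof.* Start from $y$ with $n$ rounds to play. Let $\tau$ be the first time, possibly $0$, at which $Z\le M_n$. If $\tau\le n$, the conditional expected payoff at time $\tau$ is at most $v$. Otherwise the payoff is at most $v+sU(Z_n)$. By Lemma 2,
$$\mathbb Ef(Z_n)\le v+s\,\mathbb EU(Z_{\tau\wedge n})\le v+s\big(U(y)+n\,d(M_n)\big).$$
Apply this after the first $k$ rounds and use (6):
$$\bar P_{n+k}(f)\le v+s\big(b_k+U(M_{n+k})+M_{n+k}+n\,d(M_n)\big).$$
Finally, $b_k=\kappa k+o(k)$, $U(M_n)=O(\sqrt n)$ and $d(M_n)\to0$. □

### 3.4 Bound for critical targets

**Lemma 5.** *Let $q$ be measurable with $0\le q(x)\le Cx$. Set $q_T(x)=q(x/T^{1/4})$ and $\chi(s)=\sup_xq(x)e^{-x^4/(12s)}$. Then*
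$$\limsup_{T\to\infty}\frac{P_T(f_{q_T})}T\le\kappa\int_0^1\chi(s)\,ds.$$

*Proof.* Write $f=f_{q_T}$, and fix $\eta\in(0,1/2)$ and a fair adversary. All estimates below are uniform in the adversary. Let $\tau$ be the first time at which $Z_t\ge\log T$. Stopping at $\tau$ gives
$$\mathbb E[U(Z_\tau);\tau\le t]\le b_t\le\kappa t+o(T)\qquad\text{for all }t\le T.\tag{7}$$
In particular, $\mathbb P(\tau\le T)=o(1)$.

By (1),
$$f(z)\le CT^{-1/4}\sqrt{\pi/2}\,(e^{z^2/2}-1)=O\big(T^{-1/4}(1+z)U(z)\big).$$
Hence $\mathbb E[f(Z_T);\tau>T]=o(T)$.

On $\{\tau\le T\}$, apply Lemma 3 with $y=Z_\tau\in[\log T,\log T+1]$ and $n=\max(T-\tau,\lceil\eta T\rceil)$. We split the integral at $\lambda=2y$.

For $\lambda>2y$, (5) shows that the supremum is $O(1+\lambda)$. This part contributes $O\big(\int_{2y}^\infty e^{\lambda y-\lambda^2/2}d\lambda\big)=O(1)$.

For $\lambda\le2y$, write $x=\xi T^{1/4}$. By (5), $\Delta_n(x^2-\lambda^2)=\xi^4T/(12n)+o(1)$ uniformly for bounded $\xi$, and $\Delta_n(x^2-\lambda^2)\ge c\xi^2/4$ for $\xi\ge1$. So the supremum is at most $\chi(n/T)+o(1)$.

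The mass of $\nu_y$ is at most $(1+o(1))U(y)$, and $\chi$ is bounded and nondecreasing on $(0,1]$. Therefore
$$\mathbb Ef(Z_T)\le o(T)+o(1)P_T(f)+\mathbb E\Big[U(Z_\tau)\,\chi\big(\max(1-\tau/T,2\eta)\big);\,\tau\le T\Big].$$
Summation by parts with (7) bounds the last term by $\kappa T\int_0^1\chi(\max(s,2\eta))\,ds+o(T)$. Take the supremum over adversaries, absorb the finite term $o(1)P_T(f)$, and let $\eta\to0$. □

## 4 Limits on Every Betting Strategy

The adversary will repeat short, independent attempts. When an attempt reaches a moderately large value of $Z$, it switches to small coins and tries to reach a much higher level.

**Lemma 6.** *Fix $\eta\in(0,1)$ and $C>0$. There are $M,K\ge1$ with the following property. If $M\le y\le z$, $n\ge K$ and $z^4\le Cn$, then from a state with $Z=y$ the adversary can toss fair coins $\pm G_j$ up to a stopping time $\sigma\le n$ such that*
$$\mathbb E\sigma^2\le K^2y^{12},\qquad\mathbb P(Z_\sigma>z)\ge(1-\eta)\frac{U(y)}{U(z)}e^{-z^4/(12n)}.$$

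*Proof.* Rescale and reflect so that $\theta_0=S_0=y^2$. For a small $\rho\in(0,1/6)$, use the deterministic ranges
$$G_j^2=\rho j^{-2/3}+\frac{z^2}{(1-3\rho)^2n}.$$
For large $n$ we have $G_j^2\le2\rho$. Let $\sigma$ be the first $j$ with $Z_j>z$ or $\theta_j<(1-3\rho)S_j$. Since $(1-3\rho)^2S_n>z^2$, we have $1\le\sigma\le n$.

*Duration.* The event $\sigma>j$ implies $\theta_j\ge S_j/2$. Since $\mathbb Ee^{(\theta_j-y^2)/2}\le e^{(S_j-y^2)/8}$,
$$\mathbb P(\sigma>j)\le e^{3y^2/8-S_j/8}\le e^{y^2/4-\rho j^{1/3}/8}.$$
Summing gives $\mathbb E\sigma^2=O_\rho(y^{12})$.

*Success with biased coins.* For $\lambda\in I=[1-\rho,1+\rho]$, let $\mathbb P_\lambda$ give the outcomes $\pm G_j$ probabilities $e^{\pm\lambda G_j}/(2\cosh\lambda G_j)$, independently. Then
$$\mathbb E_\lambda g_j=G_j\tanh\lambda G_j\ge(1-2\rho)G_j^2.$$
Let $N_j=\sum_{i\le j}(\mathbb E_\lambda g_i-g_i)$. The event $\theta_j<(1-3\rho)S_j$ forces $N_j>3\rho y^2+\rho(S_j-y^2)$. By Hoeffding's lemma, $\exp(2\rho N_j-2\rho^2(S_j-y^2))$ is a $\mathbb P_\lambda$-supermartingale. Ville's inequality gives
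$$\mathbb P_\lambda(Z_\sigma>z)\ge1-e^{-6\rho^2y^2}.\tag{8}$$

*Change of measure.* Define
$$H_j=\int_Ie^{\lambda\theta_j-\lambda^2S_j/2}\frac{d\lambda}{2\lambda}\le U(Z_j)+1.$$
Since $Z_{\sigma-1}\le z$ and $G_\sigma\le\sqrt{2\rho}$, we have $H_\sigma\le e^{3\sqrt\rho}(U(z)+1)$. From $\log\cosh x\ge x^2/2-x^4/12$, the likelihood ratio at time $\sigma$ satisfies
$$\frac{d\mathbb P_\lambda}{d\mathbb P}\le e^{\lambda(\theta_\sigma-\theta_0)-\lambda^2(S_\sigma-S_0)/2+\Lambda},\qquad\Lambda=\frac{(1+\rho)^4}{12}\sum_{j\le n}G_j^4.$$
By Minkowski's inequality,
$$\Lambda\le\frac{(1+\rho)^4}{12}\left(2\rho+\frac{z^2}{(1-3\rho)^2\sqrt n}\right)^2\le\frac{z^4}{12n}+O_C(\rho).$$
Integrating (8) over $I$ against $e^{\lambda\theta_0-\lambda^2S_0/2}\,d\lambda/(2\lambda)$ yields
$$H_0\,(1-e^{-6\rho^2y^2})\le e^{\Lambda+3\sqrt\rho}\,(U(z)+1)\,\mathbb P(Z_\sigma>z).$$
By (1), $H_0\sim U(y)$ as $y\to\infty$. Choose $\rho$ small, and then $M$ and $K$ large. □

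**Lemma 7.** *We have $\kappa>0$. Moreover, for every $\eta\in(0,1)$ and $C>0$ there is $K'$ with the following property. If $n,k,z\ge K'$, $z^4\le Cn$, $f$ is a target and $0\le v\le\min(P_n(f),f(z+))$, then*
$$P_{n+k}(f)\ge\left(1-\frac{K'}k\right)\Big(v+\Pi\,\big(f(z+)-v\big)\Big),$$
*where*
$$\Pi=1-\exp\left(-\frac{(1-\eta)\kappa k}{U(z)}e^{-z^4/(12n)}\right).$$

*Proof.* Take $M,K$ from Lemma 6. Fix a fair strategy for $\ell$ rounds, with final value $Y=Z_\ell\le\sqrt\ell$. An *attempt* resets the state, plays this strategy, and continues as in Lemma 6 if $Y\ge M$. It succeeds if it ends above $z$. Define
$$R=\mathbb E[U(Y);Y\ge M],\qquad\mu=\ell+K\,\mathbb EY^6.$$
For $z\ge\sqrt\ell$, the success probability satisfies
$$\alpha\ge(1-\eta)\,R\,e^{-z^4/(12n)}/U(z).$$
The duration has mean at most $\mu$, and its second moment is bounded uniformly in $n$ and $z$. A success needs at least $z^2$ rounds, so $\alpha\le\mu/z^2\le\eta/2$ for large $z$.

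Repeat attempts until one succeeds or $N=\lfloor(1-\eta)k/\mu\rfloor$ have failed. Given the number of failures, their durations are independent, with mean at most $\mu/(1-\alpha)$ and bounded variance. By Chebyshev's inequality, they total at most $k-\ell$ with conditional probability $1-O(1/k)$.

On that event, a successful attempt ends by round $n+k$, and the adversary stops with payoff at least $f(z+)$. If instead all attempts fail, at least $n$ rounds remain, and they are worth at least $v$. Since $f\ge0$ and $1-(1-\alpha)^N\ge1-e^{-\alpha N}$, the claimed inequality holds with $(1-\eta)^3R/\mu$ in place of $(1-\eta)\kappa$.

First let the fixed strategy toss $\ell\ge M^2$ unit coins, so that $R>0$. Taking $f=U$, $v=0$, $k=n$ and $U(z)=n$ gives $\liminf b_{2n}/n>0$. Hence $\kappa>0$.

Now choose the strategy so that $\mathbb EU(Y)\ge b_\ell-1$. Then $R\ge b_\ell-1-U(M)$. Also $\mathbb EY^6=o(\ell)$, because $y^6=o(U(y))$ and $\mathbb EU(Y)\le\ell$. So $R/\mu\to\kappa$ as $\ell\to\infty$. Fix a large $\ell$ and rename $\eta$. □

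## 5 Applications

### 5.1 Online Linear Optimization in 1d

Define $\mathrm{Regret}(u)=\sum_tg_t(u-w_t)$. For a convex target let $f^*(y)=\sup_{z\ge0}(yz-f(z))$. As in McMahan and Orabona [2014], maximizing over $u$ shows that $L_T\ge f(Z_T)$ is equivalent to
$$\mathrm{Regret}(u)\le\epsilon+f^*\big(|u|\sqrt{S_T}\big)\qquad\text{for all }u\in\mathbb R.$$
For $f=\beta e^{z^2/a}$, the largest achievable $\beta$ is therefore $\epsilon/P_T(e^{z^2/a})$, whose asymptotics are given by Theorem 1.

There is also an explicit bound. Multiply the bets of Section 3.1 by $\epsilon/T$, so that (4) gives $L_T\ge\epsilon U(Z_T)/T$. Since $U'(z)=e^{z^2/2}\int_0^ze^{-s^2/2}ds\ge e^{z^2/2}-1$, bounding the maximizer in the conjugate gives
$$\mathrm{Regret}(u)\le\epsilon+|u|\sqrt{2S_T\log\left(1+T|u|\sqrt{S_T}/\epsilon\right)}.$$
In Kotłowski [2017], the constant corresponding to this $2$ must exceed $9/4$.

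### 5.2 Self-Normalized Martingales

Let $\zeta_t$ be independent fair signs, and let $x_t$ be a real function of $\zeta_1,\dots,\zeta_{t-1}$. Define $R_T=(\sum_t\zeta_tx_t)^2/\sum_tx_t^2$, as in Chen et al. [2026].

**Corollary 1.** *Theorems 1 and 2 hold with $\sup_x\mathbb Ef(\sqrt{R_T})$ in place of $P_T(f)$, with a constant $\kappa_0\in(0,\kappa]$ in place of $\kappa$, and with possibly different constants $C_a$. In particular, for fixed $s\in\mathbb R$,*
$$\sup_x\mathbb P\Big(R_T>2\log T+\log\log T+\log(4\kappa_0^2/\pi)+2s\Big)\to1-e^{-e^{-s}}.$$

*Proof.* These martingales are the fair adversaries that in each round either toss a fair coin $\pm G_t$ or play $0$. After Lemma 1(a), the proofs concern only suprema of expectations. They build adversaries by rescaling, reflecting, stopping and concatenating given adversaries and fair tosses. The subclass is closed under these operations, so the proofs apply to it. The displayed limit follows from (1) and (2). □

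## 6 Proofs

The claims about $\kappa$ were proved in Section 3.2 and Lemma 7.

### 6.1 Proof of (2)

Fix an integer $J$ and let $k=\lfloor T/J\rfloor$. Apply Lemma 7 with $n=k,2k,\dots,(J-1)k$, starting from $v=0$. This gives
$$Q_T(z)\ge\left(1-\frac{K'}k\right)^J\left(1-\exp\left(-\frac{(1-\eta)\kappa k}{U(z)}\sum_{j=1}^{J-1}e^{-z^4/(12jk)}\right)\right).$$
The integral in (2) has order $T$, and it exceeds $k$ times this sum by at most $T/J+J$. Letting $T\to\infty$, then $J\to\infty$ and $\eta\to0$, proves the lower bound.

For the upper bound, pass to a subsequence along which $z/T^{1/4}\to x<\infty$ and $\kappa T/U(z)\to\mu\in[0,\infty]$. Note that $\mu>0$ forces $x=0$.

- If $\mu=\infty$, use $Q_T(z)\le1$.
- If $0<\mu<\infty$, apply Lemma 4 $J>\mu$ times with $k=\lceil T/J\rceil$ and $s=(1-v)/U(z)$, starting from $n=0$ and $v=0$. This gives $\limsup Q_T(z)\le1-(1-\mu/J)^J$. Let $J\to\infty$.
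- If $\mu=x=0$, use $Q_T(z)\le b_T/U(z)$.
- If $x>0$, take $q=\mathbf 1_{[x',\infty)}$ with $0<x'<x$. Then $Q_T(z)\le P_T(f_{q_T})/f_{q_T}(z)$, and $f_{q_T}(z)\sim U(z)$ by (1). Apply Lemma 5 and let $x'\uparrow x$. □

### 6.2 Proof of Theorem 1(ii)

Take $q(x)=x$. Then $e^{z^2/2}-1=\sqrt{2/\pi}\,T^{1/4}f_{q_T}(z)$ and $\chi(s)=(3s/e)^{1/4}$. Lemma 5 gives the upper bound.

For the lower bound, let $k=\lfloor T/J\rfloor$. Apply Lemma 7 with $f=e^{z^2/2}$, $n=jk$, $z=(3n)^{1/4}$ and $v=P_n(f)$. By the upper bound, $v=O(T^{5/4})=o(f(z))$. Using (1),
$$P_{(j+1)k}(f)\ge P_{jk}(f)+(1-\eta)\,\kappa k\sqrt{2/\pi}\,(3jk/e)^{1/4}-o(T^{5/4}).$$
Sum over $1\le j<J$, and let $T\to\infty$, then $J\to\infty$ and $\eta\to0$. □

### 6.3 Proof of Theorem 1(i) and of (3)

We treat $f=e^{z^2/a}$ with $p=2/a<1$, and $f=z^2$ with $p=0$. Write $f=F\circ U$. By (1), in the two cases respectively,
$$F(y)\sim\left(\frac{2y\sqrt{\log y}}{\sqrt\pi}\right)^p,\qquad F(y)=2\log y+\log\log y+\log\frac4\pi+o(1).$$
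Set $B(y)=pF(y)$ and $h(t)=(t^p-1)/p$ in the first case, and $B(y)=2$ and $h(t)=\log t$ in the second. As $y\to\infty$,
$$\frac{F(ty)-F(y)}{B(y)}\to h(t)\tag{9}$$
locally uniformly in $t>0$. The left side is also $O(t^{(1+p)/2})$, uniformly in $t\ge1$ and large $y$. Hence
$$s(y):=\sup_{t>0}\frac{F(ty)-F(y)}{ty}\sim c_*\frac{B(y)}y,\qquad c_*=\max_t\frac{h(t)}t=\begin{cases}(1-p)^{1/p-1},&p>0,\\ 1/e,&p=0.\end{cases}$$
By definition, $f\le F(y)+s(y)U$. Both claims follow once we show that $F^{-1}(P_T(f))\sim c_*\kappa T$. Define
$$\bar c=\limsup_T\frac{F^{-1}(\bar P_T(f))}{\kappa T},\qquad\underline c=\liminf_T\frac{F^{-1}(P_T(f))}{\kappa T}.$$

*These limits are finite and positive.* Lemma 4 with $n=0$ and $v=F(T)$ gives $\bar P_T(f)\le F(T)+O(B(T))$. By (9), $\bar c<\infty$.

For $p>0$, (2) with $U(z)=T$ gives $\liminf P_T(f)/F(T)>0$, so $\underline c>0$.

For $p=0$, let $e_T=\max(F(T)-P_T(f),0)$. Apply Lemma 7 with $n=\lfloor T/2\rfloor$, $k=T-n$, $U(z)=n$ and $v=F(n)-e_n$. For large $T$ this gives $e_T\le(1-\Pi_0)e_n+O(1)$, with a constant $\Pi_0>0$. So $e_T$ is bounded, and again $\underline c>0$.

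*Both limits equal $c_*$.* Fix $\delta,c>0$, and let $n=\lfloor T/(1+\delta)\rfloor$, $k=T-n$ and $y=c\kappa n$.

If $c>\bar c$, Lemma 4 with $v=F(y)$ gives
$$\bar P_T(f)\le F(y)+\big(c_*\delta/c+o(1)\big)B(y).$$
By (9), $h((1+\delta)\bar c/c)\le c_*\delta/c$. Let $c\downarrow\bar c$ and then $\delta\to0$. Since $h(1)=0$ and $h'(1)=1$, we get $\bar c\le c_*$.

If $c<\underline c$, fix $t>1$ and apply Lemma 7 with $v=F(y)$ and $U(z)=ty$. The factor $1-K'/k$ costs only $o(B(y))$, and $\eta$ is arbitrary. Hence
$$P_T(f)\ge F(y)+\Big(\big(1-e^{-\delta/(ct)}\big)h(t)-o(1)\Big)B(y).$$
By (9), $h((1+\delta)\underline c/c)\ge(1-e^{-\delta/(ct)})h(t)$. Let $c\uparrow\underline c$ and then $\delta\to0$ to get $\underline c\ge h(t)/t$. Maximizing over $t$ gives $\underline c\ge c_*$. □

### 6.4 Proof of Theorem 1(iii)

On $G\ge0$, the function $\log\cosh(2G/a)-G^2/a$ has its unique maximum $r>0$ at $G=m$. Strict concavity of $\tanh$ gives $\gamma:=(1-m^2)/a<1/2$, so this maximum is nondegenerate. It follows that $r$ is differentiable in $1/a$, with derivative $m^2$.

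In this proof, targets and values are written as functions of $y=z^2$. Define
$$\varphi_\pm(y)=(y+y_0)^{-\gamma}\big(1\pm(y+y_0)^{-1/2}\big),\qquad h_\pm(y)=e^{y/a}\varphi_\pm(y),$$
where $y_0\ge4$ is large enough that $h_\pm$ are convex and increasing on $[0,\infty)$.

*One round.* Normalize the state to $\theta=S=y>0$. A fair toss $g=\zeta G$ changes $Z^2$ by
$$\xi=1-\frac{(G-\zeta)^2}{1+sG^2}\in[-y,1],\qquad s=1/y.$$
For large $y$, uniformly in $\xi\in[-y,1]$,
$$\frac{\varphi_\pm(y+\xi)}{\varphi_\pm(y)}=1-\omega_\pm\xi+O\left(\frac{(1+|\xi|)^3}{y^2}\right),$$
where
$$\omega_\pm=-\frac{\varphi_\pm'(y)}{\varphi_\pm(y)}=\frac\gamma y\pm\frac1{2y^{3/2}}+O(y^{-2}).$$
For $|\xi|\le y/2$ this is Taylor's theorem. For $\xi<-y/2$ it holds because the ratio is $O(y^\gamma)$. Since $e^{\xi/a}(1+|\xi|)^3$ is bounded on $\xi\le1$, we have, uniformly in $G$,
$$\frac{\mathbb Eh_\pm(y+\xi)}{h_\pm(y)}=\Phi(G,s,\omega_\pm)+O(y^{-2}),\qquad\Phi(G,s,\omega)=\mathbb E\big[e^{\xi/a}(1-\omega\xi)\big].$$

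When $G$ is large and $s,\omega$ are small, both values of $\xi$ are very negative, so $\Phi\le1<e^r$. On bounded sets of $G$, the function $\Phi$ is smooth, and $\Phi(G,0,0)=e^{-G^2/a}\cosh(2G/a)$. At $(m,0,0)$, tilting by $e^{\xi/a}$ gives $\zeta$ mean $m$ and variance $1-m^2$. At that point, therefore,
$$\partial_s\Phi=e^rm^2\gamma,\qquad\partial_\omega\Phi=-e^rm^2.$$
Nondegeneracy of the maximum gives $\sup_G\Phi=e^r\big(1+m^2(\gamma s-\omega)\big)+O(s^2+\omega^2)$. Hence
$$\sup_G\mathbb Eh_\pm(y+\xi)=e^rh_\pm(y)\left(1\mp\frac{m^2}{2y^{3/2}}+O(y^{-2})\right).$$

By Lemma 2, no fair law beats both a toss $\pm G$ and the outcome $0$. So $V_1^{h_+}\le e^rh_+$ and $V_1^{h_-}\ge e^rh_-$ for all large $y$. Set $W_\pm=h_\pm\pm K$, with $K$ large enough that the slack $(e^r-1)K$ covers the remaining bounded range of $y$. Then
$$V_1^{W_+}\le e^rW_+\quad\text{and}\quad V_1^{W_-}\ge e^rW_-\qquad\text{on }[0,\infty),$$
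where $V_1^{W_-}$ means $V_1^{h_-}-K$.

*Many rounds.* By the first inequality, $e^{-rT}P_T(W_+)$ is nonincreasing, so it has a limit $C'$. Choose an integer $j\ge1$ with $W_-(j)>0$. Unit coins reach $Z_j^2=j$ with probability at least $2^{-j}$. Since $W_+\ge\max(W_-,0)$, the second inequality gives
$$P_T(W_+)\ge2^{-j}e^{r(T-j)}W_-(j).$$
Hence $C'>0$.

Since $Z_T^2\le T$, we also get
$$P_T(e^{y/a})\le(T+y_0)^\gamma P_T(W_+)=O(T^\gamma e^{rT}).$$
This holds for every $a<2$. Apply it with $1/a\pm\delta$ in place of $1/a$, and recall that $dr/d(1/a)=m^2$. For each $\eta>0$, Chernoff's bound with a small $\delta$ gives $c>0$ such that, uniformly over fair adversaries,
$$\mathbb E\left[e^{Z_T^2/a};\ |Z_T^2-m^2T|>\eta T\right]=O\big(e^{(r-c)T}\big).$$
The same estimate holds for $W_+(Z_T^2)=O(e^{Z_T^2/a})$. On the complementary event, for small $\eta$,
$$e^{Z_T^2/a}=\big(1+O(\eta)+o(1)\big)\,(m^2T)^\gamma\,W_+(Z_T^2).$$
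Taking suprema over adversaries and letting $\eta\to0$ proves the claim, with $C_a=C'm^{2\gamma}$. □

## References

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. In *COLT*, 2026.

T. M. Cover. Behavior of sequential predictors of binary sequences. In *Trans. Fourth Prague Conference on Information Theory*, 1965.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 32(3A), 2004.

R. S. Ellis and C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete*, 44, 1978.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. In *COLT*, 2018.

W. Kotłowski. Scale-invariant unconstrained online learning. In *ALT*, 2017.

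T. L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.*, 5(5), 1977.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *COLT*, 2014.

Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. In *COLT*, 2020.

F. Orabona and D. Pál. Adversarial Kelly betting. Manuscript, 2015.

F. Orabona and T. Tommasi. Training deep networks without learning rates through coin betting. In *NIPS*, 2017.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 41(5), 1970.

Z. Zhang, H. Yang, A. Cutkosky, and I. Ch. Paschalidis. Improving adaptive online learning using refined discretization. arXiv:2309.16044, 2023.
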